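# The VC-Dimension of Subgraphs is Complete for the Fourth Level of the Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for frequent subgraph mining choose their sample size from an upper bound on the VC-dimension of the dataset. The available bounds count nodes or patterns, and it is not known how hard it is to do better.

In this work we determine the complexity of the VC-dimension itself. Deciding whether an explicit list of connected unlabelled graphs has VC-dimension at least $k$ is $\Sigma_4^p$-complete, even for cactus graphs and even for graphs of maximum degree three. This is one level above the VC-dimension of set systems given by Boolean circuits. For trees of maximum degree three the problem is $\Sigma_3^p$-complete. In each case, approximation within any constant factor smaller than 2 is equally hard, while factor 2 can be reached one level lower.

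These results follow from a structural theorem. Every family of subsets of $\{0,\dots,n-1\}$ with a short $\exists\forall$ description is, up to the addition of some intervals, the family of support sets of a dataset of polynomial size.

# Chapter 1. Introduction

Collections of graphs arise in chemistry, in biology and in the study of social networks, and a basic way of summarizing them is to list the connected patterns that occur in many of their members. Since this task is expensive, it is often carried out on a random sample of the collection.

Pellizzoni [Pel22] (see also [PV23]) gave rigorous guarantees for this approach. He considered the range space whose points are the graphs of the dataset, called transactions, and whose ranges are the support sets of the patterns. Its VC-dimension controls the number of samples needed to estimate all frequencies at once. Exact computation is set aside in [Pel22] as too costly, on the basis of the running time of a generic algorithm, and is replaced by two upper bounds, the d-bound and the c-bound.

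Support sets, however, are not arbitrary sets, and their structure could make the dimension easier to find. This happens for itemsets. Their support sets are closed under intersection, so shattering is certified by linearly many patterns and the problem lies in NP. We therefore ask: *which set systems are formed by the support sets of subgraphs, and how hard is it to compute their VC-dimension?* We are not aware of earlier work on either question, and we answer both.

## 1.1 Related work

Subsection 1.1.1 recalls what is known about computing the VC-dimension, while Subsection 1.1.2 covers the complexity of graph patterns.

### 1.1.1 Computing the VC-Dimension

For a set system given by its incidence matrix, the VC-dimension can be found in quasi-polynomial time [LMR91], and the decision problem is LOGNP-complete [PY96]. Its approximability and its parameterized complexity are studied in [MR17] and [FGMT25].

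When membership is given by a circuit, Schaefer [Sch99] proved that the problem is $\Sigma_3^p$-complete. Mossel and Umans [MU02] showed that it stays $\Sigma_3^p$-hard within a factor $2-\varepsilon$, using list-decodable codes, and that factor 2 is achievable in AM, using Sauer's lemma. We borrow both ideas in Section 5.1.

Another line of work considers set systems on the nodes of a single graph, such as its connected sets or its paths [KKR+97, Mun16]. Many of these problems are NP-complete, and the one for paths is $\Sigma_3^p$-complete [Sch00].

All the problems above belong to $\Sigma_3^p$. Complete problems for higher levels are scarce (see the compendium [SU02]). Recent examples include multi-round games, whose rules spell out the alternations [GJOW26], and observation selection in Horn abduction [Yan26].

### 1.1.2 The Complexity of Graph Patterns

The closest result on graph patterns is due to Ko and Tzeng [KT91]. They proved that it is $\Sigma_2^p$-complete to decide whether some graph is contained in all the graphs of one list and in no graph of another. In our language, this concerns a single candidate support set. To control the VC-dimension one has to prescribe exponentially many candidates with one dataset, and to account for every pattern of that dataset, including the unintended ones.

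Containment of a connected pattern is decidable in polynomial time in trees [Mat78] and in graphs of bounded degree and bounded treewidth [MT92]. It is NP-complete for tree patterns in cactus graphs [Aku93]. Section 3.3 proves a version of this last fact in which one host graph serves exponentially many patterns.

## 1.2 Contributions

All of our results hold for both induced and non-induced containment.

- We characterize the range spaces of subgraphs, up to intervals and a polynomial change in size, as the families with an $\exists\forall$ description (Theorem 3). Trees give, in the same sense, the families with an existential description.
- We classify the complexity of the VC-dimension for every bound on the treewidth and every bound, at least three, on the degree. Each case is $\Sigma_3^p$-complete or $\Sigma_4^p$-complete (Theorem 4).
- We show that 2 is the exact approximation factor at which the complexity drops (Theorems 4 and 5).
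- We show that, unless the polynomial hierarchy collapses, no polynomial-time upper bound can be guaranteed to improve on the d-bound, even with an NP oracle and even on datasets of VC-dimension at most two. The same instances give hardness for Rademacher averages (Theorem 6).

## 1.3 Roadmap

Chapter 2 fixes the notation and states the known results that we use. Chapter 3 encodes Boolean assignments as unlabelled trees, and Chapter 4 assembles these trees into a dataset with prescribed support sets. Chapter 5 derives the complexity results.

# Chapter 2. Preliminaries

Section 2.1 defines the range space of a dataset, and Section 2.2 collects the tools from complexity theory.

## 2.1 Range Spaces of Subgraphs

We write $[n]=\{0,\dots,n-1\}$. An *interval* is a possibly empty set of consecutive integers. Graphs are simple, undirected and unlabelled. A *cactus* is a connected graph in which every edge lies on at most one cycle; it has treewidth at most two. A *branch node* is a node of degree at least three.

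A *pattern* is a connected graph. An *embedding* of $P$ in $G$ is an injective map on nodes that preserves edges, and it is *induced* if it also preserves non-edges. Embeddings send branch nodes to branch nodes, and paths to paths of the same length.

The notation $P\subseteq G$ has two standard meanings: that there is an induced embedding, as in [Pel22], or that there is an embedding, as in gSpan [YH02]. The reader may fix either convention. They coincide when $G$ is a tree.

**Definition 1.** *Let $\mathcal D=(G_0,\dots,G_{n-1})$ be a dataset. The support set of a pattern $P$ is $T_{\mathcal D}(P)=\{i\in[n]:P\subseteq G_i\}$, and $R(\mathcal D)$ is the family of all support sets, also called ranges. A trace on $A\subseteq[n]$ is a set $A\cap B$ with $B\in R(\mathcal D)$. The set $A$ is shattered if all its subsets are traces on $A$, and $VC(\mathcal D)$ is the largest size of a shattered set.*

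The *d-bound* of $\mathcal D$ [RU14, Pel22] is the largest $d$ such that $d$ distinct transactions have at least $d$ nodes each. For induced containment it is an upper bound on $VC(\mathcal D)$. The *empirical Rademacher average* of $\mathcal D$ is

$$\mathcal R_{\mathcal D}=\mathbb E_\sigma\Big[\max_{B\in R(\mathcal D)}\frac1n\sum_{i\in B}\sigma_i\Big],$$

where the $\sigma_i$ are independent uniform signs.

**Theorem 1** ([Mat78, MT92])**.** *Under either convention, $P\subseteq G$ can be decided in polynomial time for connected $P$ if $G$ is a forest, or if the treewidth and the maximum degree of $G$ are bounded by constants.*

## 2.2 Circuits and Codes

Given a Boolean circuit $C$, it is $\Sigma_4^p$-complete to decide the sentence $\exists x\,\forall y\,\exists z\,\forall w\;C(x,y,z,w)=1$. The versions with only the first three or the first two blocks of quantifiers are complete for $\Sigma_3^p$ and $\Sigma_2^p$ [Sto76, Wra76].

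**Definition 2.** *Let $\Gamma$ be a circuit with three blocks of inputs, the first of length $n$. The family described by $\Gamma$ is*

$$F_\Gamma=\{B\subseteq[n]:\ \exists z\,\forall w\ \ \Gamma(\mathbf 1_B,z,w)=1\}.$$

*The description is existential if the block $w$ is empty.*

**Theorem 2** ([GS00, STV01])**.** *Fix $\varepsilon>0$. For every $r$ there is an injective map $\mathrm{Enc}:\{0,1\}^r\to\{0,1\}^L$, computable in time polynomial in $r$, such that for every $u\in\{0,1\}^L$ the set*

$$\mathrm{List}(u)=\{y:\ \mathrm{Enc}(y)\text{ agrees with }u\text{ in at least }(1/2+\varepsilon)L\text{ positions}\}$$

*can be computed in time polynomial in $r$.*

We also use Sauer's lemma [Sau72]: a set of size $k$ has at most $\sum_{j\le VC(\mathcal D)}\binom kj$ traces.

# Chapter 3. Encoding Assignments as Subgraphs

In this chapter we associate a tree $P_a$ with each assignment $a\in\{0,1\}^m$, where $m\ge\max(n,2)$ is a power of two. The intended support set of $P_a$ is

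$$B_a=\{i\in[n]:a_i=1\}.$$

Transaction $i$ will have two parts. The first is a tree $H_i$ that contains $P_a$ exactly when $a_i=1$. The second is a graph common to all transactions. Any pattern contained in the common part has support $[n]$, and this is how we dispose of unwanted patterns.

There is one obstacle. The tree $H_i$ also contains patterns that give both values to a variable. These cannot be placed in the common part, since the trees $P_a$ inside them would be placed there too. We will make each of them occur in a single $H_i$.

Section 3.1 defines the encoding, Section 3.2 builds the trees $H_i$, and Section 3.3 builds graphs that recognize the unwanted assignments.

## 3.1 Frames and Flags

A *wide fan* is a star, and a *narrow fan* is a complete binary tree, in both cases rooted in the natural way and with every edge subdivided once. Each construction uses one kind of fan throughout. Wide fans will lead to cacti, and narrow fans to maximum degree three.

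The *crown* is the fan with $m^2$ leaves. We call its root $\rho$ and its height $h$. Its leaves are indexed by the pairs $(v,t)\in[m]^2$. In the narrow case, the path from $\rho$ to $(v,t)$ follows the bits of $v$ and then those of $t$. The *depth* of a node is its distance from $\rho$.

Let $M>h$ be an even integer, to be fixed in Section 3.3, and let $Z=(2m^2+1)M$.

**Definition 3.** *The frame is obtained from the crown as follows. Each leaf $(v,t)$ is prolonged by a path, called leg $(v,t)$, that ends at depth $Z$. Three nodes $\alpha,o,o'$ are added, with edges $\rho\alpha$, $\alpha o$ and $\alpha o'$. The node $o$ is called the tip.*

*A flag is a triple $(v,b,t)\in[m]\times\{0,1\}\times[m]$. We fix a bijection $\lambda$ from the flags to $\{M,2M,\dots,2m^2M\}$. A leg carries the flag $f$ if a new leaf is attached to its node of depth $\lambda(f)$. A flagged frame is a frame whose legs carry some flags.*

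In a flagged frame, all branch nodes other than $\alpha$ have even depth. Hence a flagged frame is a block, in the following sense.

**Definition 4.** *A block is a connected graph with nodes named $\rho,\alpha,o$ and possibly $o'$, such that:*

1. *the neighbours of $\alpha$ are exactly the other named nodes;*
2. *$o$ and, if present, $o'$ are leaves;*
3. *no edge other than $\alpha\rho$ joins two branch nodes.*

*A rooted embedding of a flagged frame in a block is an embedding that sends each of $\rho,\alpha,o,o'$ to the node with the same name.*

**Lemma 1.** *A rooted embedding between flagged frames maps the legs bijectively onto the legs. If a leg carries a flag, then its image carries the same flag.*

*Proof.* The target is a tree, so the embedding preserves depth. In both graphs the nodes of depth $Z$ are the $m^2$ ends of the legs. These are therefore matched bijectively, and so are the paths joining them to $\rho$. Finally, a node of depth $\lambda(f)>h$ is a branch node exactly when its leg carries $f$. □

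## 3.2 Selecting an Assignment

We write $\oplus$ for bitwise exclusive or on $[m]$.

**Definition 5.** *For $a\in\{0,1\}^m$, let $P_a$ be the flagged frame in which leg $(v,t)$ carries the single flag $(v,a_v,t)$. For $i\in[n]$, let $W_i$ be the flagged frame in which leg $(v,t)$ carries the two flags*

$$(v,0,t)\qquad\text{and}\qquad(v,1,t\oplus i).$$

Every flag appears exactly once in $W_i$. For a set $\Phi$ of flags, $W_i-\Phi$ denotes $W_i$ without the corresponding leaves. We set

$$H_i=W_i-\{(i,0,0)\}.$$

**Lemma 2.** *Let $i\in[n]$ and let $\Phi$ be a set of flags.*

1. *$P_a$ has a rooted embedding in $W_i-\Phi$ if and only if no flag of $P_a$ belongs to $\Phi$. In particular, it has one in $H_i$ if and only if $a_i=1$.*
2. *If some leg of $W_i-\Phi$ carries two flags, then $W_i-\Phi$ has no rooted embedding in $W_j$ for any $j\ne i$.*

*Proof.* (1) The condition is necessary by Lemma 1. For sufficiency, send leg $(v,t)$ to itself if $a_v=0$, and to leg $(v,t\oplus i)$ if $a_v=1$. For either kind of crown, this permutation extends to an automorphism of the frame that fixes the four named nodes. It takes the leg carrying a flag in $P_a$ to the leg carrying the same flag in $W_i$.

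(2) The flags $(v,0,t)$ and $(v,1,t')$ lie on the same leg of $W_j$ exactly when $t\oplus t'=j$. The claim follows from Lemma 1. □

## 3.3 Filtering the Assignments

**Definition 6.** *Given a list of blocks, call an assignment $a$ bad if $P_a$ has a rooted embedding in one of them, and good otherwise. The list is a filter for a family $F\subseteq2^{[n]}$ if:*

1. *for every bad $a$, the tree $P_a$ has an induced rooted embedding in one of the blocks;*
2. *$F=\{B_a: a\text{ is good}\}$.*

Constructing a filter includes choosing $m$ and $M$.

### 3.3.1 Existential Descriptions

**Lemma 3.** *If $\Gamma$ is existential, then a filter for $F_\Gamma$ made of trees of maximum degree three can be computed in polynomial time.*

*Proof.* Introducing a variable for each gate, and padding with unused variables, we obtain a CNF formula $\psi(a_0,\dots,a_{m-1})$ such that $F_\Gamma=\{B_a:\psi(a)=1\}$. Use narrow fans and $M=h+2$.

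For each clause, put in the list the tree $W_0-\Phi$, where $\Phi$ contains $(v,1,0)$ for each literal $a_v$ of the clause and $(v,0,0)$ for each literal $\neg a_v$. By Lemma 2, $P_a$ has a rooted embedding in this tree exactly when $a$ falsifies the clause. Embeddings between trees are always induced. □

### 3.3.2 General Descriptions

To handle the universal quantifier, we regard each flag as a clause, and we build one block that contains $P_a$ exactly when the clauses of $P_a$ are satisfiable. The first step uses the usual device for limiting the occurrences of a variable [Tov84].

**Lemma 4.** *From $\Gamma$ one can compute in polynomial time a value of $m$ and a clause $C_f$ for each flag $f$, with the following properties.*

1. *Each variable occurs positively in $C_f$ for at most two flags $f$, and negatively for at most one.*
2. *If $\varphi_a$ is the conjunction of $C_f$ over the flags $f$ of $P_a$, then $F_\Gamma=\{B_a:\varphi_a\text{ is unsatisfiable}\}$.*

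*Proof.* Let $x_0,\dots,x_{s-1}$ be the inputs in the first two blocks of $\Gamma$, in order. Using variables for $w$ and for the gates, write a CNF formula $\psi$ such that an assignment to $x_0,\dots,x_{s-1}$ extends to a model of $\psi$ exactly when some $w$ makes $\Gamma$ output $0$. Call the clauses of $\psi$ *fixed*. For $v<s$, set $C_{(v,1,0)}=(x_v)$ and $C_{(v,0,0)}=(\neg x_v)$.

In all these clauses, replace every occurrence of a variable by a separate copy. For each variable with at least two copies, add to the fixed clauses a cycle of implications through its copies, which forces them to be equal. Each copy now occurs once in an old clause, and at most once with each sign in the implications. Replacing a copy by its negation where necessary, we obtain the bounds in (1).

Give each fixed clause its own index $v\ge s$, and let it be $C_{(v,1,0)}$. Let $m\ge2$ be the least power of two exceeding all the indices used. Give each remaining flag a unit clause on a fresh variable. These unit clauses never affect satisfiability.

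Let $\varphi_a^*$ be the conjunction of all the fixed clauses and of the clauses $C_{(v,a_v,0)}$ with $v<s$. It is unsatisfiable exactly when $\Gamma(a_0,\dots,a_{s-1},w)=1$ for all $w$. Apart from the fresh unit clauses, every clause of $\varphi_a$ is a clause of $\varphi_a^*$. Hence, if $\varphi_a$ is unsatisfiable, then $B_a\in F_\Gamma$.

Conversely, let $B\in F_\Gamma$ have witness $z$, and take $a=(\mathbf 1_B,z,1,\dots,1)$. Then $B_a=B$, and $\varphi_a$ includes all of $\varphi_a^*$, so it is unsatisfiable. □

We now construct a block $K$ from these clauses. Add unused variables until the number of variables is a power of two, and let $E$ be twice that number.

**The router.** This graph has a root $\rho$ and $E$ nodes called *entries*, two for each variable $x$, named $e_x$ and $e'_x$.

- In the wide case, it is the fan with root $\rho$ whose leaves are the entries.
- In the narrow case, start from the crown. Make each leaf $p$ of the crown the root of a new fan with $E$ leaves, indexed by the entries. Make each entry $e$ the root of a new fan with $m^2$ leaves, indexed by the leaves of the crown. For all $p$ and $e$, identify leaf $e$ of the fan of $p$ with leaf $p$ of the fan of $e$.

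The *level* of a node of the router is its distance from $\rho$, and *down* means towards larger levels. All entries have the same even level $h'\ge h$. The router has the following property.

> (R) For every injection $\pi$ from the legs to the entries, the crown with its legs prolonged to depth $h'$ has an induced embedding in the router that fixes $\rho$ and takes each leg $p$ to $\pi(p)$.

This is clear in the wide case. In the narrow case, fix the crown, and route leg $p$ through the fan of $p$ and then through the fan of $\pi(p)$. The image meets each new fan in one root-to-leaf path or not at all, so the embedding is induced.

**Lanes and rungs.** Prolong each entry by a path, its *lane*, whose nodes have levels $h',h'+1,\dots,Z$. Let $u_x$ and $u'_x$ be the nodes of level $h'+2$ on the lanes of $e_x$ and $e'_x$. Join them by a path of length two, the *rung* of $x$, and assign level $h'+2$ to its middle node as well.

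The nodes of level at most $h'+2$ form the *core*. Their number $\kappa$ does not depend on $M$, and we set $M=2\kappa$. Since $\kappa\ge h'+3$, we have $M-2>h'+2$.

**Sockets.** For each occurrence of a variable $x$ in a clause $C_f$, attach a new leaf, one level further down, to the following node, called the *socket* of the occurrence:

- for the first positive occurrence of $x$, the node of level $\lambda(f)$ on the lane of $e_x$;
- for the second positive occurrence, the node of level $\lambda(f)$ on the lane of $e'_x$;
- for the negative occurrence, the node of level $\lambda(f)-2$ on the lane of $e_x$.

Finally, add $\alpha,o,o'$ as in the frame. These three nodes have no level. This completes $K$.

A node of odd level has at most one neighbour above, at most one below, and no others. The only edges within a level are those of the rungs, whose middle nodes have degree two. Hence $K$ is a block. In the narrow case its maximum degree is three. In the wide case it has one cycle per variable, and these cycles meet only in $\rho$, so it is a cactus.

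**Lemma 5.** *If $\varphi_a$ is satisfiable, then $P_a$ has an induced rooted embedding in $K$. If $P_a$ has a rooted embedding in $K$, then $\varphi_a$ is satisfiable. Consequently, $K$ alone is a filter for $F_\Gamma$.*

*Proof.* Fix a model of $\varphi_a$. For each leg of $P_a$, with flag $f$, choose a true literal of $C_f$.

- If the literal is positive, send the leg to the entry whose lane holds the socket of this occurrence, and then down that lane.
- If the literal is $\neg x$, send the leg to $e'_x$, down to $u'_x$, across the rung to $u_x$, and then down the lane of $e_x$.

In both cases the node of depth $\lambda(f)$ lands on the socket, whose leaf receives the flag.

If $x$ is true, each of its lanes is used by at most one leg and the middle of its rung is unused. If $x$ is false, at most one leg uses its lanes. Thus the chosen entries are distinct and (R) applies. The two lanes of $x$, with their rung and leaves, form a tree. The image meets this tree in at most two subtrees, with no edge between them. The embedding is therefore induced.

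Conversely, fix a rooted embedding. For a flag $f$ of $P_a$, let $Q_f$ be the image of the path from $\rho$ to the node where $f$ is attached. This is a path of length $\lambda(f)$ that avoids $\alpha$ and ends at a branch node.

*The path $Q_f$ ends at the socket of a literal of $C_f$.* Since $\lambda(f)>\kappa$, the path leaves the core. It then enters a tree attached to the core by one edge, so from there on it only goes down. Hence it ends at a socket, belonging to some clause $C_g$ and having level $l\in\{\lambda(g)-2,\lambda(g)\}$. At most $\kappa$ of its steps are in the core, so $l\le\lambda(f)\le l+\kappa$. It follows that $|\lambda(f)-\lambda(g)|\le\kappa<M$, and so $g=f$. We say that $f$ *selects* the literal of this socket.

*If $f$ selects $x$, then $Q_f$ contains $u_x$ or $u'_x$.* Indeed, one of these nodes separates the socket from $\rho$.

*If $f$ selects $\neg x$, then $Q_f$ contains both $u_x$ and $u'_x$.* The length of $Q_f$ exceeds the level of its last node by two, so

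$$2\cdot\#\{\text{upward steps}\}+\#\{\text{rung edges}\}=2.$$

Suppose that there is an upward step. It is neither the first step nor the last, and all other steps go down. Its lower end then has two neighbours above, and its upper end has two neighbours below. This is impossible, because one of the two ends has odd level. Thus $Q_f$ never goes up, and it uses a rung. After that it cannot reach the lanes of another variable, so this is the rung of $x$. The middle of the rung is an inner node of $Q_f$, which proves the claim.

For distinct flags $f,g$ of $P_a$, the paths $Q_f$ and $Q_g$ share only images of nodes of the crown, and these have level at most $h<h'+2$. Hence no two flags select opposite literals. Making all selected literals true satisfies $\varphi_a$. The last assertion of the lemma now follows from Lemma 4. □

# Chapter 4. Range Spaces with Prescribed Support Sets

Fix a family $F\subseteq2^{[n]}$ and a filter for it. Section 4.1 defines the part common to all transactions, and Section 4.2 joins it to the trees $H_i$.

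## 4.1 The Common Part

Let $Y_1,\dots,Y_q$ be the following blocks:

- (J1) for each $i\in[n]$, the graphs obtained from $W_i$ by deleting one node, which is either $o'$ or the end of a leg;
- (J2) the graphs $W_i-\{(v,0,t),(v,1,t')\}$, for $i\in[n]$ and $v,t,t'\in[m]$;
- (J3) the blocks of the filter.

The first two groups contain $n(m^2+1+m^3)$ blocks in total. The graph $J$ consists of disjoint copies of $Y_1,\dots,Y_q$, a path $r_0r_1\cdots r_{2q}$, and an edge from the tip $o$ of each $Y_k$ to $r_{2k}$. The tip of $J$ is $r_0$.

For a graph $X$ with a tip, $X^{+\ell}$ denotes $X$ with a new path of length $\ell$ attached at the tip. Let $\Lambda$ be a positive integer, to be fixed in Section 4.2. Note that $J^{+\Lambda}$ contains an induced copy of each $Y_k^{+\Lambda}$.

**Lemma 6.** *Let $X$ be a flagged frame and let $0\le\ell\le\Lambda$.*

1. *$X^{+\ell}$ embeds in $H_i^{+\Lambda}$ if and only if $X$ has a rooted embedding in $H_i$.*
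2. *$X^{+\ell}$ embeds in $J^{+\Lambda}$ if and only if $X$ has a rooted embedding in some $Y_k$.*
3. *$P_a^{+\ell}\subseteq J^{+\Lambda}$ if and only if $a$ is bad.*

*Proof.* A rooted embedding extends along the attached path, and it stays induced if it was induced.

Conversely, take an embedding of $X$ in $H_i^{+\Lambda}$ or in $J^{+\Lambda}$. In these hosts, two adjacent branch nodes are always the nodes $\alpha,\rho$ of one block, and that block contains $o'$. The nodes $\alpha,\rho$ of $X$ are mapped to such a pair. They are not exchanged: in $X$ the node $\rho$ has at least two non-leaf neighbours besides $\alpha$, whereas in the host $\alpha$ has only one non-leaf neighbour besides $\rho$.

The image of the connected graph $X-\{\alpha,o,o'\}$ contains $\rho$ and avoids $\alpha$, so it stays in the block and avoids $o,o'$. Sending $o$ and $o'$ to their namesakes gives a rooted embedding. This proves (1) and (2).

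The tree $P_a$ has no rooted embedding in a block of type (J1), by Definition 4 and Lemma 1. It has none in a block of type (J2) by Lemma 2, since one of the two deleted flags is a flag of $P_a$. Now (3) follows from Definition 6. □

The next lemma accounts for all the patterns of the trees $H_i^{+\Lambda}$.

**Lemma 7.** *Let $P$ be a pattern with $P\subseteq H_i^{+\Lambda}$ and $P\not\subseteq J^{+\Lambda}$. Then $P$ has at least two branch nodes. If also $P\subseteq H_j^{+\Lambda}$ for some $j\ne i$, then $P$ is isomorphic to $P_a^{+\ell}$ for a good $a$ and some $0\le\ell\le\Lambda$.*

*Proof.* Regard $P$ as a subtree of $W_i^{+\Lambda}$. Because of (J1), it contains $o'$ and the ends of all legs. Being connected, it contains the whole frame except possibly $o$. If it missed $o$, then moving $o'$ to $o$ would embed it in $W_i-o'$, which (J1) excludes. Hence $P=(W_i-\Phi)^{+\ell}$ for some $\Phi$ and $\ell$, and $\alpha,\rho$ are branch nodes of $P$.

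Because of (J2), for every $v$ there is a bit $a_v$ such that $\Phi$ contains no flag of the form $(v,a_v,t)$. By Lemma 2(1), $P_a$ has a rooted embedding in $W_i-\Phi$, and its image includes one flag on every leg.

If $P\subseteq H_j^{+\Lambda}$, then Lemmas 6(1) and 2(2) show that no leg of $W_i-\Phi$ carries two flags. The embedding of $P_a$ is then an isomorphism, and $a$ is good by Lemma 6(3). □

## 4.2 Connected Transactions

Joining $H_i$ to $J$ creates patterns that overlap both. We control them by letting the length of the connection depend on $i$. Set

$$N=|V(J)|+|V(W_0)|,\qquad D_i=2N(n+i),\qquad \Lambda=8Nn.$$

Then $\Lambda\ge2D_i+N$ for all $i\in[n]$. Moreover, the $2n+1$ numbers $0$, $D_i$ and $2D_i$ are distinct multiples of $2N$.

**Definition 7.** *The transaction $G_i$ consists of $H_i$, of $J$, and of a new node $c$ from which three paths start. The first has length $D_i$ and ends at the tip of $H_i$. The second has length $D_i$ and ends at the tip of $J$. The third has length $\Lambda-D_i$ and ends at a leaf. We let $\mathcal D=(G_0,\dots,G_{n-1})$.*

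Both $H_i^{+\Lambda}$ and $J^{+\Lambda}$ are induced subgraphs of $G_i$.

**Lemma 8.** *Suppose that $P\subseteq G_i$, and fix an embedding that witnesses this. At least one of the following holds:*

- *(a) $T_{\mathcal D}(P)=\{i\}$ and $P$ has more than $N$ nodes;*
- *(b) $P$ has exactly one branch node, and it is mapped to $c$;*
- *(c) $P\subseteq H_i^{+\Lambda}$ or $P\subseteq J^{+\Lambda}$.*

*Proof.* The branch nodes of any $G_j$ lie in three *zones*, namely $H_j$, $J$ and $\{c\}$. A path between two branch nodes has length in $[0,N]$ if they lie in the same zone. Otherwise its length lies in

$$I_j=[D_j,D_j+N]\cup[2D_j,2D_j+N].$$

The sets $[0,N],I_0,\dots,I_{n-1}$ are pairwise disjoint.

If two branch nodes of $P$ are mapped to different zones of $G_i$, then a path of $P$ between them has length in $I_i$. Hence $P$ embeds in no other $G_j$, and (a) holds. If this does not happen and a branch node is mapped to $c$, then (b) holds.

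In the remaining case, suppose first that the image meets neither $H_i$ nor $J$. Then $P$ is a path of length at most $\Lambda$, and (c) holds. Otherwise, choose $X\in\{H_i,J\}$ that meets the image and contains the images of all branch nodes of $P$. Only one edge of $G_i$ leaves $X$, and the nodes of $P$ mapped outside $X$ have degree at most two. These nodes, if any, form a path hanging from the preimage of the tip, of length at most $\max(\Lambda,2D_i+N)=\Lambda$. Mapping this path to the attached path of $X^{+\Lambda}$ gives an embedding in $X^{+\Lambda}$, which is induced if the original one was. Thus (c) holds. □

We can now prove the structural theorem.

**Theorem 3.** *Given a circuit $\Gamma$ describing a family of subsets of $[n]$, one can compute in polynomial time a dataset $\mathcal D$ of $n$ connected unlabelled graphs such that*

$$F_\Gamma\ \subseteq\ R(\mathcal D)\ \subseteq\ F_\Gamma\cup\{\text{intervals of }[n]\}.$$

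*The graphs can be chosen to be all cacti, or to have all maximum degree three. If $\Gamma$ is existential, they can be chosen to be trees of maximum degree three.*

*Proof.* Take a filter for $F_\Gamma$ from Lemma 5 or, in the existential case, from Lemma 3, and build $\mathcal D$ as in Definition 7. This takes polynomial time. Every cycle of $G_i$ lies in the filter, and with narrow fans every degree is at most three. Hence the graphs have the stated form.

Let $a$ be good. The tree $P_a$ has fewer than $N$ nodes and at least two branch nodes, and $P_a\not\subseteq J^{+\Lambda}$ by Lemma 6(3). By Lemma 8, $P_a\subseteq G_i$ holds exactly when $P_a\subseteq H_i^{+\Lambda}$. Lemmas 6(1) and 2(1) give $T_{\mathcal D}(P_a)=B_a$, which proves the first inclusion.

For the second inclusion, let $P$ be a pattern whose support set $T$ is not an interval. Then $|T|\ge2$, so case (a) of Lemma 8 never occurs. Also $T\ne[n]$, so $P\not\subseteq J^{+\Lambda}$.

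Suppose that $P$ has at most one branch node. By Lemma 7 it is contained in no $H_i^{+\Lambda}$, so case (b) occurs for every $i\in T$. Thus $P$ consists of three paths with a common end, of lengths $\ell_1\ge\ell_2\ge\ell_3$.

Let $\eta$ and $\eta'$ be the largest lengths of a path starting at the tip in $H_i$ and in $J$, counting only induced paths under the induced convention. Neither depends on $i$, as $\eta=Z+2$. Since $\Lambda-D_i\ge D_i+N$, we have $i\in T$ if and only if

$$\ell_1\le\Lambda-D_i,\qquad \ell_2\le D_i+\max(\eta,\eta'),\qquad \ell_3\le D_i+\min(\eta,\eta').$$

As $D_i$ increases with $i$, these conditions define an interval, which is a contradiction.

Hence $P$ has at least two branch nodes, and Lemma 8 gives $T=\{i:P\subseteq H_i^{+\Lambda}\}$. By Lemma 7, $P$ is isomorphic to $P_a^{+\ell}$ with $a$ good. By Lemmas 6(1) and 2(1), $T=B_a\in F_\Gamma$. □

**Observation 1.** *The members of $F_\Gamma$ are support sets of trees. Hence Theorem 3, and the hardness results below, remain true if the patterns are restricted to any class of connected graphs that includes all trees.*

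The following lemma gives the converse of Theorem 3.

**Lemma 9.** *Deciding whether a set $B\subseteq A$ is a trace on $A$ is in $\Sigma_2^p$. It is in NP for the classes of transactions in Theorem 1. In particular, every $R(\mathcal D)$ has a description of polynomial size, which is existential for those classes.*

*Proof.* The empty set is always a trace, as witnessed by a long enough path. If $B$ is not empty, guess a pattern $P$ no larger than the largest transaction, together with embeddings witnessing $P\subseteq G_i$ for $i\in B$. It remains to check that $P\not\subseteq G_i$ for $i\in A\setminus B$. This is a coNP condition, and it can be checked in polynomial time when Theorem 1 applies. For the last assertion, take $A=[n]$. □

# Chapter 5. Applications

Section 5.1 applies Theorem 3 to the exact and approximate computation of the VC-dimension. Section 5.2 applies it to the d-bound and to Rademacher averages.

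## 5.1 Computing the VC-Dimension

A *$\gamma$-approximation* is a number $V$ with $VC(\mathcal D)\le V\le\gamma\cdot VC(\mathcal D)$.

### 5.1.1 Hardness

The next lemma uses list decoding as in [MU02]. Since our points are transactions, the ground set must have polynomial size, and for this we use the graphs of low-degree polynomials, as in the designs of [NW94]. The argument must also tolerate the added intervals.

**Lemma 10.** *Fix $0<\varepsilon<1/4$. Given a sentence $\exists x\,\forall y\,\exists z\,\forall w\;C(x,y,z,w)=1$, one can compute in polynomial time an integer $L$ and a description $\Gamma$ such that:*

1. *if the sentence is true, then $F_\Gamma$ shatters a set of size $L$;*
2. *if it is false, then $F_\Gamma$ together with all intervals shatters no set of size at least $(1/2+2\varepsilon)L$.*

*If $w$ is empty, then $\Gamma$ is existential.*

*Proof.* Write $\chi(x,y)$ for the statement $\exists z\,\forall w\;C(x,y,z,w)=1$. Adding unused variables, assume that $x$ has length $k\ge2$ and that $y$ has length at least $(k+1)/\varepsilon$. Take the code of Theorem 2 for messages $y$. As it is injective, its length satisfies $k+1\le\varepsilon L$.

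Let $p$ be a prime with $L\le p\le2L$. The ground set is $[L]\times\mathbb F_p$, identified with $[Lp]$ in lexicographic order. For $x\in\{0,1\}^k$, let $g_x$ be the polynomial over $\mathbb F_p$ of degree less than $k$ with coefficient vector $x$, and let

$$S_x=\{(j,g_x(j)):j\in[L]\}.$$

For $x\ne x'$ we have $|S_x\cap S_{x'}|<k$. For a subset $B$ of the ground set, let $u(B)\in\{0,1\}^L$ indicate which first coordinates occur in $B$. Call $x$ a *witness* for $B$ if

$$B\subseteq S_x\qquad\text{and}\qquad\chi(x,y)\text{ holds for all }y\in\mathrm{List}(u(B)).$$

Let $F$ be the family of sets that have a witness.

This family has a description $\Gamma$ computable in polynomial time. The existential inputs are $x$ and one string $z_s$ for each position $s$ in the list, and the universal input is $w$. The circuit checks that $B\subseteq S_x$, computes the list $y_1,y_2,\dots$, and checks that $C(x,y_s,z_s,w)=1$ for each $s$. One string $w$ suffices because universal quantification commutes with conjunction.

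If the sentence is true, take $x$ such that $\chi(x,y)$ holds for all $y$. Every subset of $S_x$ is then in $F$, which proves (1).

Now let the sentence be false, and suppose that a set $A$ with $|A|\ge(1/2+2\varepsilon)L$ is shattered by $F$ and the intervals. Let $A_0$ consist of the first $k+1\ge3$ elements of $A$, and let $B_0$ be $A_0$ without its second element. A set $B$ with $B\cap A_0=B_0$ is not an interval. Hence, for each $U\subseteq A\setminus A_0$, there is $B^U\in F$ with $B^U\cap A=B_0\cup U$.

Every witness $x$ of any $B^U$ satisfies $B_0\subseteq S_x$. Since $|B_0|=k$, all the sets $B^U$ have one and the same witness $x$. Taking $U=A\setminus A_0$ shows that $A\setminus A_0\subseteq S_x$.

Choose $y$ such that $\chi(x,y)$ fails, and take

$$U=\{(j,g_x(j))\in A\setminus A_0:\ \mathrm{Enc}(y)_j=1\}.$$

Since $B^U\subseteq S_x$, the word $u(B^U)$ agrees with $\mathrm{Enc}(y)$ at every $j$ such that $(j,g_x(j))\in A\setminus A_0$. There are $|A|-k-1\ge(1/2+\varepsilon)L$ such positions. Thus $y\in\mathrm{List}(u(B^U))$, and $\chi(x,y)$ holds because $x$ is a witness. This contradiction proves (2). □

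**Theorem 4.** *Fix $1\le\tau\le\infty$ and $3\le\Delta\le\infty$, and consider datasets of connected unlabelled graphs of treewidth at most $\tau$ and maximum degree at most $\Delta$. Given $\mathcal D$ and $k$, deciding whether $VC(\mathcal D)\ge k$ is complete under polynomial-time many-one reductions for the following class.*

| | $\tau=1$ | $2\le\tau<\infty$ | $\tau=\infty$ |
|---|---|---|---|
| $3\le\Delta<\infty$ | $\Sigma_3^p$ | $\Sigma_3^p$ | $\Sigma_4^p$ |
| $\Delta=\infty$ | $\Sigma_3^p$ | $\Sigma_4^p$ | $\Sigma_4^p$ |

*For every constant $1\le\gamma<2$, computing a $\gamma$-approximation is hard for the same class.*

*Proof.* We have $VC(\mathcal D)\ge k$ exactly when there is a set $A$ of size $k$ such that every $B\subseteq A$ is a trace on $A$. By Lemma 9 this condition is in $\Sigma_4^p$, and it is in $\Sigma_3^p$ if $\tau=1$ or if both $\tau$ and $\Delta$ are finite.

For hardness, choose $\varepsilon>0$ with $\gamma(1/2+2\varepsilon)<1$, and apply Lemma 10 followed by Theorem 3. A true sentence gives $VC(\mathcal D)\ge L$, while a false one gives $\gamma\cdot VC(\mathcal D)<L$. Sentences with three blocks of quantifiers yield trees of maximum degree three, which are allowed in every cell of the table. Sentences with four blocks yield, at our choice, cacti or graphs of maximum degree three. One of these two classes is allowed in each cell marked $\Sigma_4^p$. □

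### 5.1.2 The Threshold at Factor Two

The constant 2 in Theorem 4 is optimal. The argument is that of [MU02], with Lemma 9 in place of circuit evaluation.

**Theorem 5.** *A 2-approximation can be computed in polynomial time with a $\Sigma_3^p$ oracle. In the cells of the table marked $\Sigma_3^p$, a $\Sigma_2^p$ oracle suffices. With the same oracles, no constant factor smaller than 2 is achievable in the respective cells, unless the polynomial hierarchy collapses.*

*Proof.* For $1\le k\le n$, consider the following condition: for all $s_0,\dots,s_n\in\{0,1\}^k$ there is a set $A\subseteq[n]$ of size $k$ such that each $s_j$, read as a subset of $A$ in increasing order, is a trace on $A$. By Lemma 9 this condition is in $\Pi_3^p$, and in $\Pi_2^p$ in the cells marked $\Sigma_3^p$.

The condition holds if $VC(\mathcal D)\ge k$. If $VC(\mathcal D)<k/2$, then by Sauer's lemma each $A$ of size $k$ has at most $2^{k-1}$ traces. For independent uniform $s_0,\dots,s_n$, the probability that some $A$ works is then at most $2^n\cdot2^{-(n+1)}<1$, so the condition fails.

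The largest $k$ satisfying the condition, or $0$ if there is none, is therefore a 2-approximation. By Theorem 4, a smaller constant factor would give $\Sigma_4^p\subseteq P^{\Sigma_3^p}$ or $\Sigma_3^p\subseteq P^{\Sigma_2^p}$, respectively. □

## 5.2 Limits of Efficiently Computable Bounds

For choosing a sample size, a rough estimate of the dimension would already be useful. The next result shows that no nontrivial worst-case guarantee is available, even when subgraph isomorphism tests are free.

**Theorem 6.** *Given a sentence $\exists z\,\forall w\;C(z,w)=1$ and an integer $n\ge3$ in unary, one can compute in polynomial time a dataset $\mathcal D$ of $n$ cacti, or of $n$ connected graphs of maximum degree three, with d-bound $n$ and such that:*

1. *if the sentence is true, then $VC(\mathcal D)=n$ and $\mathcal R_{\mathcal D}=1/2$;*
2. *if it is false, then $VC(\mathcal D)\le2$ and $\mathcal R_{\mathcal D}\le4/\sqrt n$.*

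*Proof.* Apply Theorem 3 to the circuit that ignores its first $n$ inputs and evaluates $C(z,w)$. The graph $G_i$ has more than $n$ nodes, and its number of nodes increases strictly with $i$, so the d-bound is $n$.

If the sentence is true, every subset of $[n]$ is a range. The maximum in the definition of $\mathcal R_{\mathcal D}$ is attained at $\{i:\sigma_i=1\}$, and (1) follows.

If it is false, every range is an interval, so no three points are shattered. A sum of signs over an interval is a difference of two prefix sums. By Doob's $L^2$ inequality, the largest absolute value of a prefix sum has expectation at most $2\sqrt n$. This gives (2). □

**Corollary 1.** *Assume that the polynomial hierarchy does not collapse. Consider a polynomial-time algorithm with an NP oracle that always outputs an upper bound on $VC(\mathcal D)$. For every $d\ge3$, there is a dataset with d-bound $d$ and VC-dimension at most two on which the algorithm outputs at least $d$.*

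*Proof.* Otherwise, running it on the datasets of Theorem 6 with $n=d$ would decide a $\Sigma_2^p$-complete problem in $P^{NP}$. □

**Observation 2.** *For fixed signs, the maximum in $\mathcal R_{\mathcal D}$ can be found by binary search with a $\Sigma_2^p$ oracle, by Lemma 9. By Hoeffding's inequality, averaging over $O(\varepsilon^{-2}\log(2/\delta))$ random sign vectors, as in the Monte Carlo method of [PCVR20], estimates $\mathcal R_{\mathcal D}$ within an additive $\varepsilon$ with probability $1-\delta$. Thus randomization and an oracle for the second level suffice to estimate Rademacher averages accurately, whereas estimating the VC-dimension accurately is hard for the fourth.*

# Chapter 6. Conclusions

We showed that the support sets of subgraphs can form any family with a short $\exists\forall$ description, up to intervals, and that this requires neither labels nor disconnected transactions. As a consequence, the VC-dimension of a graph dataset is $\Sigma_4^p$-complete, that of a dataset of trees is $\Sigma_3^p$-complete, and both have an approximation threshold at factor 2.

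These are worst-case results, in which the transactions are polynomially larger than their number, so they do not exclude better bounds on the datasets met in practice. We also leave open whether $\Sigma_4^p$-hardness persists for graphs that are both planar and of bounded degree.
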